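# Max–Sum Independence in High Dimensional Quantile Regression with Many Nuisance Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive tests for a high-dimensional block of quantile regression coefficients rest on the asymptotic independence of a sum-type and a max-type statistic. Zhao, Liu and Zhuang (2025) obtained this independence for Gaussian covariates, a fixed number $q$ of nuisance covariates, and $\log p=o(n^{1/4}/\log^{3/4}n)$. We show that versions of the two statistics built from regression rank scores are asymptotically independent for any $q$, provided that $\log^3p=o(n-q)$. The covariates may be non-Gaussian, the errors may have any distribution, and the growth condition is sharp. We also determine how many nuisance covariates the original statistics tolerate. In the Gaussian model with $q=o(n)$, at every quantile level except $1/\sqrt2$, their limit survives if and only if $q\log p=o(n)$ and the nuisance covariates explain only $o(\sqrt p)$ of the total variance of the tested ones. Finally, in the Gaussian model the new statistics remain asymptotically independent under every sequence of alternatives, even when $q$ is proportional to $n$.

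## 1 Introduction

A regression analysis often asks whether one block of covariates matters once another block has been accounted for. When both blocks are small, the F-test answers this question. When the tested block has more coordinates than there are observations, the F-test is undefined, and one turns to quadratic statistics that need no matrix inversion (Zhong and Chen, 2011).

Statistics based on least squares require moments of the errors. Quantile regression (Koenker and Bassett, 1978) does not. In fixed dimension, its coefficients are commonly tested with regression rank scores (Gutenbrunner and Jurečková, 1992). In high dimension, Tang et al. (2022) studied a maximum of marginal scores, which suits sparse signals. Chen, Cheng and Liu (2024) studied a U-statistic, which suits dense ones.

If a sum-type and a max-type statistic are asymptotically independent, their $p$-values can be merged into a test that needs no knowledge of the sparsity. Feng et al. (2024) proved such a result for least-squares regression. They let the number of nuisance covariates grow, and assume Gaussian residualized covariates and moment conditions on the errors. Zhao and Yuan (2026) treated Wilcoxon scores with sub-Gaussian independent components, $\log p=o(n^{1/5})$ and no nuisance covariates. Shi (2026) gave a general form of the inclusion–exclusion argument behind these results.

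The closest work is Zhao, Liu and Zhuang (2025). Their Theorem 2.1 gives the asymptotic independence of the two quantile regression statistics under the null hypothesis. It assumes Gaussian covariates, a fixed nuisance dimension $q$, and $\log p=o(n^{1/4}/\log^{3/4}n)$. Their Theorem 2.2 covers local alternatives with $o(\sqrt p)$ nonzero coefficients. They leave non-Gaussian covariates as an open problem. The restriction on $q$ also matters in practice: their application adjusts for 99 covariates in samples of size 500.

We strengthen these results in three ways.

1. We construct rank-score versions of both statistics that have the same independent limits whenever $\log^3p=o(n-q)$. The nuisance design and the error law are arbitrary, the covariates may be non-Gaussian, and $q/n$ may tend to one. The growth condition is sharp for every $q$.
2. We find the joint limit of the original statistics as $q$ grows, and a necessary and sufficient condition for it to be the limit of Zhao et al. We also extend their theorem to non-Gaussian covariates and to $\log p=o(n^{1/3})$.
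3. For Gaussian covariates and $\limsup q/n<1$, we prove independence of the new statistics with no condition on the sparsity or size of the alternative. We also compute the local power of the sum test.

Several ingredients come from earlier work. Conditioning on the response and using the randomness of the tested covariates follows Candès et al. (2018) and Shah and Bühlmann (2023). Our heteroscedasticity weights are those of Hartley, Rao and Kiefer (1969) and Cattaneo, Jansson and Newey (2018); Chao, Swanson and Woutersen (2023) use them to center quadratic forms. Smoothed maxima were combined with Lindeberg's method by Chatterjee (2005) and with Gaussian integration by parts by Koike (2019). System (2.5) below is of the type found by El Karoui et al. (2013), and was studied for quantile regression by Bai et al. (2021).

Section 2 defines the statistics and states the results. Section 3 evaluates the size distortion of the original tests, and Section 4 concludes. The Appendix contains the proofs.

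## 2 Method

Fix $\tau\in(0,1)$ and consider
$$Y_i=Z_i^\top\alpha_\tau+X_i^\top\beta_\tau+\varepsilon_i,\qquad i=1,\dots,n,$$
with $Z_i\in\mathbb R^q$ and $X_i\in\mathbb R^p$. The hypothesis is $H_0:\beta_\tau=0$. The design matrices are $\mathbf Z$ and $\mathbf X$, where $\mathbf Z$ has rank $q<n$ and first column $\mathbf 1$. Put
$$\mathbf H=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top,\quad \mathbf M=\mathbf I-\mathbf H,\quad \mathbf W=\mathbf{MX},\quad m=n-q,\quad\omega=\tau(1-\tau).$$
Write $\ell_p=2\log p-\log\log p$ and $G(y)=\exp(-\pi^{-1/2}e^{-y/2})$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Let $\hat\alpha$ minimize $\sum_i\rho_\tau(Y_i-Z_i^\top\alpha)$, where $\rho_\tau(t)=t\{\tau-I(t<0)\}$, and let $\hat\psi_i=I(Y_i\le Z_i^\top\hat\alpha)-\tau$. With $\Sigma_x=\operatorname{Cov}(X_i)$ and $\sigma_x^2=2\operatorname{tr}\Sigma_x^2$, the standardized statistics of Zhao et al. are
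$$T_{\rm SUM}=\frac{\sum_{i\ne k}X_i^\top X_k\hat\psi_i\hat\psi_k}{(n-1)\omega\sigma_x},\qquad T_{\rm MAX}=\max_{j\le p}\frac{(\mathbf W_{\cdot j}^\top\hat\psi)^2}{\omega\|\mathbf W_{\cdot j}\|^2}.$$
Our sum runs over ordered pairs, so we omit the factor 2 in their definition. Their main theorem asserts that, under $H_0$,
$$P(T_{\rm SUM}\le x,\ T_{\rm MAX}-\ell_p\le y)\to\Phi(x)G(y)\quad\text{for all }x,y.\tag{2.1}$$

To accommodate large $q$, we replace $\hat\psi$ by the centered regression rank scores. Let $\hat a$ be a measurably chosen vertex solution of
$$\max\{Y^\top a:\ a\in[\tau-1,\tau]^n,\ \mathbf Z^\top a=0\},$$
and set $w=\hat a/\|\hat a\|$. At least $m$ coordinates of a vertex equal $\tau-1$ or $\tau$. Hence, for every data set,
$$\mathbf Z^\top w=0,\qquad \|w\|_\infty\le m^{-1/2}/\min(\tau,1-\tau).\tag{2.2}$$

We use one of two sets of weights $d_1,\dots,d_n$. Each comes with an orthogonal projection $\Pi$ on $n\times n$ matrices, for the Frobenius inner product.

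- *Pooled weights:* $d_i=1/m$, and $\Pi$ projects onto the multiples of $\mathbf M$.
- *Robust weights:* $d=(\mathbf M\circ\mathbf M)^{-1}(w\circ w)$, where $\circ$ is the entrywise product, and $\Pi$ projects onto $\{\mathbf M\operatorname{diag}(x)\mathbf M:x\in\mathbb R^n\}$.

Define
$$\hat V_j=\sum_id_iW_{ij}^2,\qquad \hat\Gamma=\mathbf{WW}^\top-\Pi(\mathbf{WW}^\top),\qquad\hat\sigma^2=2\sum_{i,k}d_id_k\hat\Gamma_{ik}^2 .$$
With pooled weights, $\hat\sigma^2$ is essentially the estimator of Bai and Saranadasa (1996). Our statistics are
$$R_{\rm SUM}=\frac1{\hat\sigma}\sum_{j=1}^p\{(\mathbf X_{\cdot j}^\top w)^2-\hat V_j\},\qquad R_{\rm MAX}=\max_{j\le p}\frac{(\mathbf X_{\cdot j}^\top w)^2}{\hat V_j}.$$
They are set to zero if a variance estimate is not positive, an event whose probability will tend to zero.

Let $\mathcal F=\sigma(\mathbf Z,\varepsilon_1,\dots,\varepsilon_n)$, and let $K$ be a constant. Our conditions are as follows.

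- **(C1)** $\mathbf X=\mathbf{ZB}+\Xi+\mathbf E$, where $\mathbf B$ and $\Xi$ are $\mathcal F$-measurable, $\|\Xi\|_F^2=o_P(\sqrt p)$ and $\max_j\|\Xi_{\cdot j}\|^2=o_P(1/\log p)$. Given $\mathcal F$, the rows $E_i$ of $\mathbf E$ are independent and centered, with covariances $\Sigma_i$.
- **(C2)** Given $\mathcal F$, $\mathbb E\exp(|E_{ij}|/K)\le2$, and $\mathbb E(v^\top E_i)^4\le K$ for all unit vectors $v$. Also, $v^\top\Sigma_iv\ge1/K$ for all unit vectors with at most two nonzero entries.
- **(C3)** With pooled weights, all $\Sigma_i$ are equal and $\max_i\operatorname{Var}(\|E_i\|^2\mid\mathcal F)=o_P(mp)$. With robust weights, $\max_iH_{ii}\le1/2-1/K$ with probability tending to one.
- **(C4)** $p\to\infty$ and $\log^3p=o(n-q)$.

Condition (C1) asks that the conditional mean of the tested covariates be nearly linear in $Z_i$. The remainder $\Xi$ allows $Z_i$ to be a series basis approximating a nonlinear mean. Neither $\alpha_\tau$ nor $\mathbf B$ needs to be sparse. The errors may be dependent, may lack moments, and may depend on $\mathbf Z$ in any way.

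The pooled case allows every matrix $\mathbf Z$. It includes $E_i=\Sigma^{1/2}u_i$, where $\Sigma$ has eigenvalues bounded above and below and $u_i$ has independent standardized normal, Laplace or logistic entries. In these models $\operatorname{Var}\|E_i\|^2=O(p)$. The robust case allows unequal $\Sigma_i$. It includes group fixed effects with as few as three observations per group.

**Theorem 2.1.**

*(i) Under $H_0$ and (C1)–(C4), for all $x,y$,*
$$P(R_{\rm SUM}\le x,\ R_{\rm MAX}-\ell_p\le y)\to\Phi(x)G(y).\tag{2.3}$$

*(ii) Let $\tau\ne1/2$. Take any dimensions such that $n-q\to\infty$ and $\log^3p/(n-q)$ has a finite positive limit. Then (2.3) fails for some design that satisfies (C1)–(C3) with pooled weights.*

Let $p_{\rm sum}=1-\Phi(R_{\rm SUM})$ and $p_{\rm max}=1-G(R_{\rm MAX}-\ell_p)$. By part (i), the Cauchy combination (Liu and Xie, 2020)
$$R_{\rm CC}=\tfrac12\tan\{(\tfrac12-p_{\rm sum})\pi\}+\tfrac12\tan\{(\tfrac12-p_{\rm max})\pi\}$$
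has a standard Cauchy limit under $H_0$. Rejecting when $R_{\rm CC}>\cot(\pi\alpha)$ therefore gives asymptotic level $\alpha$, and no unknown quantity enters the test.

We next return to the original statistics. The following model contains conditions (A1)–(A3) of Zhao et al., with their eigenvalue bounds read as two-sided.

- **(G)** The observations are i.i.d. and $Z_i=(1,\tilde Z_i^\top)^\top$. The vector $(\tilde Z_i,X_i)$ is centered Gaussian and independent of $\varepsilon_i$. We have $\|\Sigma_x\|\le K$, and $\Sigma=\operatorname{Cov}(X_i\mid Z_i)$ satisfies the lower bound in (C2). The errors have a fixed positive, bounded, continuous density $f$ with $\tau$-quantile zero.

Put $b=\operatorname{tr}(\Sigma_x-\Sigma)$. This is the total variance of $X_i$ explained by $Z_i$.

**Theorem 2.2.** *Assume $H_0$, $p\to\infty$ and $\log^3p=o(n)$.*

*(i) Assume (G) and $q=o(n)$. If $b/\sigma_x\to c_1<\infty$ and $q\log p/n\to c_2<\infty$, then*
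$$P(T_{\rm SUM}\le x,\ T_{\rm MAX}-\ell_p\le y)\to\Phi(x+c_1)\,G\Big(y-c_2\frac{1-2\tau^2}{\tau(1-\tau)}\Big).\tag{2.4}$$
*Whether or not these limits exist, for $\tau\ne1/\sqrt2$ the convergence (2.1) holds if and only if $b=o(\sqrt p)$ and $q\log p=o(n)$.*

*(ii) Let the observations be i.i.d., with $\mathbb EX_i=0$ and $\|\Sigma_x\|\le K$, and let $\varepsilon_i$ have a conditional density given $Z_i$. Assume (C1) and (C2) with $\Xi=0$, nonrandom $\mathbf B$ and $\Sigma_i=\Sigma$, and $\|\mathbf{ZB}\|^2=O_P(n)$. Then (2.1) holds whenever $q=o\{\min(\sqrt p,\ n/\log p)\}$.*

Each part contains Theorem 2.1 of Zhao et al. The shift in (2.4) is not symmetric about $\tau=1/2$, because $\hat\psi$ counts every zero residual as negative.

Finally, we consider alternatives. Write $[x]_\tau=\max\{\tau-1,\min(x,\tau)\}$. Let $e$ have a positive density, and let $g\sim N(0,1)$ be independent of $e$. For $\kappa\in(0,1)$, consider the system
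$$a^*=\Big[\frac{e+rg-c}{\lambda}\Big]_\tau,\qquad \mathbb Ea^*=0,\qquad P(\tau-1<a^*<\tau)=\kappa,\qquad\lambda^2\,\mathbb E(a^*)^2=\kappa r^2.\tag{2.5}$$
By Lemma A.4 it has a solution $(r,c,\lambda)$ with $r,\lambda>0$. Taking $e\sim f$, put $\theta_\kappa=\sqrt\kappa/r$ and $\theta_0=f(0)/\sqrt\omega$. The proof below applies to any solution, so $\theta_\kappa$ does not depend on the choice.

**Theorem 2.3.** *Assume (G), with $f$ absolutely continuous and $\int|f'|<\infty$, and use pooled weights. Let $n,p\to\infty$ with $\limsup q/n<1$. For every sequence $\beta_\tau$ and every fixed $x$,*
$$\sup_y\big|P(R_{\rm SUM}\le x,R_{\rm MAX}\le y)-P(R_{\rm SUM}\le x)P(R_{\rm MAX}\le y)\big|\to0.$$
*If also $q/n\to\kappa$ and $\beta_\tau^\top\Sigma\beta_\tau\to0$, then*
$$P(R_{\rm SUM}\le x)-\Phi\Big(x-\frac{n\theta_\kappa^2\|\Sigma\beta_\tau\|^2}{\sqrt{2\operatorname{tr}\Sigma^2}}\Big)\to0.$$

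Nothing corresponding to condition (A5) of Zhao et al. is required, and $p$ may grow at any rate. Integrability of $f'$ replaces their boundedness of $f'$. It holds for the normal, Laplace, logistic and all $t$ densities.

Consider the test that rejects when either $p$-value is below $1-\sqrt{1-\alpha}$, and let $\pi_{\rm sum}$ and $\pi_{\rm max}$ be the individual powers at that level. Under every alternative, its power is $\pi_{\rm sum}+\pi_{\rm max}-\pi_{\rm sum}\pi_{\rm max}+o(1)$. Since $\theta_\kappa>0$, proportionally many nuisance covariates change the noncentrality of the sum test only by a constant factor.

## 3 Numerical illustration

By (2.4), the original max test with nominal level 5% has limiting size $1-0.95^{\exp\{c_2(1-2\tau^2)/(2\omega)\}}$. The table evaluates this formula; it does not report simulations.

| $c_2=\lim q\log p/n$ | $\tau=0.25$ | $\tau=0.5$ | $\tau=0.75$ |
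|---|---|---|---|
| 0.25 | 8.8% | 6.4% | 4.6% |
| 0.5 | 15.2% | 8.1% | 4.2% |
| 1 | 41.1% | 13.0% | 3.6% |

The original sum test becomes conservative, with limiting size 0.4% at $c_1=1$. The rank-score tests have limiting size 5% in all these cases. For a sense of scale, the dimensions of the wave energy application of Zhao et al. give $q\log p/n\approx0.77$, although those data are not Gaussian.

## 4 Conclusion

With regression rank scores and a matching centering, the nuisance dimension affects max–sum independence only through the residual degrees of freedom $n-q$. The original statistics can lose their calibration much earlier, and Theorem 2.2 identifies when.

Some questions remain open. Condition (C1) does not cover every joint law of $(Z_i,X_i)$, nor every model in which $X_i$ affects quantiles other than the $\tau$th. Condition (C2) excludes covariates with polynomial tails. We have also not determined the threshold for the original max statistic at $\tau=1/\sqrt2$, where the shift in (2.4) vanishes.

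## Appendix

Constants $C$ do not depend on $n,p,q$. We use the following published results.

- **(T1)** (Cai, Liu and Xia, 2014, Lemma 6.) Let $\zeta\in\mathbb R^p$ be centered Gaussian with unit variances and correlations $r_{jk}$. If $\max_{j\ne k}|r_{jk}|\le r_0<1$ and $\max_j\sum_kr_{jk}^2\le C$, then $P(\max_j\zeta_j^2-\ell_p\le y)\to G(y)$.
- **(T2)** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) For at most $2p$ jointly Gaussian variables $\zeta_l$ with unit variances and arbitrary means, $P(|\max_l\zeta_l|\le\epsilon)\le C\epsilon\sqrt{\log 2p}$.
- **(T3)** (Götze et al., 2021, Proposition 1.1.) Let $\zeta$ have independent centered entries with $\mathbb Ee^{|\zeta_i|/K}\le2$, and let $\mathbf A$ be symmetric. Then
$$P(|\zeta^\top\mathbf A\zeta-\mathbb E\zeta^\top\mathbf A\zeta|>t)\le2\exp\big[-C^{-1}\min\{t^2/\|\mathbf A\|_F^2,\ (t/\|\mathbf A\|)^{1/2}\}\big].$$
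- **(T4)** (Feller, 1943.) Let $\zeta_i$ be independent and centered, with $\sum_i\mathbb E\zeta_i^2=1$ and $|\zeta_i|\le Cm^{-1/2}$. For $0\le x=o(m^{1/4})$,
$$P\Big(\sum_i\zeta_i>x\Big)=\{1-\Phi(x)\}\exp\Big\{\frac{x^3}6\sum_i\mathbb E\zeta_i^3+o(1)\Big\}.$$
- **(T5)** (Davidson and Szarek, 2001.) For $k\le l$, the singular values of an $l\times k$ standard Gaussian matrix are all within $\sqrt k+t$ of $\sqrt l$, with probability at least $1-2e^{-t^2/2}$.
- **(T6)** (Gordon's min–max theorem and its convex form; Thrampoulidis et al., 2015, Theorem 3.) Let the matrix $\tilde{\mathbf Z}$ and the vectors $\mathbf g,\mathbf h$ have independent standard normal entries. For compact $S,S'$ and continuous $\Psi$, put
$$P_1=\max_{a\in S}\min_{v\in S'}\{a^\top\tilde{\mathbf Z}v+\Psi(a)\},\qquad P_2=\max_{a\in S}\min_{v\in S'}\{\|v\|\mathbf g^\top a+\|a\|\mathbf h^\top v+\Psi(a)\}.$$
Then $P(P_1>x)\le2P(P_2\ge x)$. If $S,S'$ are convex and $\Psi$ is concave, then also $P(P_1<x)\le2P(P_2\le x)$.

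In Lemmas A.1 and A.3, the $E_i$ are independent, centered and satisfy (C2), and all weights and projections are deterministic. Let $\Gamma$ be $\mathbf{EE}^\top$ with its diagonal replaced by zero.

**Lemma A.1 (Moments).** *For $x\in\mathbb R^n$ and any $n\times n$ matrix $\mathbf A$,*
$$\mathbb E\|\mathbf E^\top x\|^4\le Cp^2\|x\|^4,\qquad \mathbb E\{\operatorname{tr}(\mathbf A\Gamma)\}^4\le Cp^2\|\mathbf A\|_F^4,$$
$$\mathbb E\|\mathbf{ME}\|_F^4\le Cm^2p^2,\qquad\mathbb E\|\mathbf M\Gamma x\|^4\le Cm^2p^2\|x\|^4,\qquad\mathbb E\|\mathbf M\Gamma\mathbf M\|_F^2\le Cm^2p.$$
*The bounds persist if a row of $\mathbf E$ is replaced by zero.*

*Proof.* For martingale differences $\zeta_i$, the inequalities of Burkholder and Minkowski give $\|\sum_i\zeta_i\|_{L^4}^2\le C\sum_i\|\zeta_i\|_{L^4}^2$. Apply this to each coordinate of $\mathbf E^\top x$, and use Minkowski's inequality again, to obtain the first bound. For the second, apply it to the differences $E_i^\top\sum_{k<i}(A_{ik}+A_{ki})E_k$, and use (C2) and the first bound. The other three follow by expanding in an orthonormal basis of the range of $\mathbf M$. ∎

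**Lemma A.2 (Gaussian factorization).** *Let $N\sim N_p(0,\Omega)$, with $\|\Omega\|\le C$ and $\sigma^2=2\operatorname{tr}\Omega^2\ge p/C$. Put $Q=(\|N\|^2-\operatorname{tr}\Omega)/\sigma$. As $p\to\infty$, uniformly in $x$ and in rectangles $\mathcal R$,*
$$P(Q\le x,N\in\mathcal R)-\Phi(x)P(N\in\mathcal R)\to0.$$

*Proof.* Take any sequence of rectangles. A coordinate with zero variance imposes either no constraint or an impossible one, so such coordinates can be ignored. Write
$$\{N\in\mathcal R\}=\{\max_l(v_l^\top N-t_l)\le0\},$$
with at most $2p$ constraints and $v_l^\top\Omega v_l=1$. Define
$$\Lambda(z)=\sum_l\exp\{(v_l^\top z-t_l)\log^2p\},\qquad h(z)=e^{-\Lambda(z)}.$$
Unless $|\max_l(v_l^\top N-t_l)|\le2/\log p$, we have $|h(N)-I(N\in\mathcal R)|\le2/p$. By (T2), $\mathbb E|h(N)-I(N\in\mathcal R)|\to0$.

Let $\chi(s)=\mathbb E\{e^{\mathrm isQ}h(N)\}$. Gaussian integration by parts gives $\mathbb E\{QF(N)\}=\sigma^{-1}\mathbb E\{N^\top\Omega\nabla F(N)\}$ for $F=e^{\mathrm isQ}h$. Moreover, $\nabla h$ equals $-\Lambda e^{-\Lambda}\log^2p$ times a convex combination of the $v_l$. Hence
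$$|\chi'(s)+s\chi(s)|\le|s|\,\mathbb E\Big|\frac{2N^\top\Omega N}{\sigma^2}-1\Big|+\frac{\log^2p}\sigma\,\mathbb E\max_l|v_l^\top\Omega N|\le C\frac{|s|+\log^{5/2}p}{\sqrt p}.$$
Here we used $\operatorname{Var}(N^\top\Omega N)=2\operatorname{tr}\Omega^4\le Cp$ and $v_l^\top\Omega^3v_l\le\|\Omega\|^2$.

It follows that $\chi(s)-e^{-s^2/2}\chi(0)\to0$. Pass to a subsequence along which $P(N\in\mathcal R)$ converges. Lévy's continuity theorem and Pólya's theorem then give the claim. ∎

**Lemma A.3 (Weighted sums).** *Let $\|w\|=1$, $N=\mathbf E^\top w$, $\Omega=\sum_iw_i^2\Sigma_i$ and $\sigma^2=2\operatorname{tr}\Omega^2$. Put*
$$Q=w^\top\Gamma w/\sigma,\qquad T=\max_jN_j^2/\Omega_{jj}.$$
*Let $p\to\infty$. Suppose that $\|w\|_3\sqrt{\log p}\to0$, or that the $E_i$ are Gaussian and $\|w\|_\infty\to0$. Then $P(Q\le x,T-\ell_p\le y)\to\Phi(x)G(y)$.*

*Proof.* By (C2), $\|\Omega\|\le C$, $\Omega_{jj}\ge1/K$ and $\sigma^2\asymp p$, and the correlations of $\Omega$ satisfy (T1). For Gaussian rows,
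$$\operatorname{Var}\Big(\sum_iw_i^2\|E_i\|^2\Big)\le Cp\|w\|_\infty^2=o(p).$$
Thus $Q=(\|N\|^2-\operatorname{tr}\Omega)/\sigma+o_P(1)$, and Lemma A.2 and (T1) prove the Gaussian case.

In general, let $u=\sqrt{\ell_p}$, and let $\xi_l$ run over the $2p$ variables $u(\pm N_j/\sqrt{\Omega_{jj}}-u)$. With $\xi=\max_l\xi_l$, we have $T-\ell_p=2\xi+\xi^2/u^2$. It suffices to show that $(Q,\xi)$ has the same limit as for Gaussian rows with the same covariances. For $L\ge2$, put $F_L=L^{-1}\log\sum_le^{L\xi_l}$. Then
$$0\le F_L-\xi\le2(F_2-\xi)/L.\tag{A.1}$$

**1. Replacing the rows.** Fix $L$ and a bounded function $\varphi$ on $\mathbb R^2$ with three bounded derivatives. Replace the rows, one at a time, by independent $N(0,\Sigma_i)$ vectors. These also satisfy (C2), with a larger $K$.

At step $i$, multiply row $i$ by $s\in[0,1]$. Then
$$Q(s)=Q(0)+s\Delta,\qquad F_L(s)=F_L(0)+L^{-1}\log\sum_l\pi_le^{sy_l}.$$
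Here $\Delta=2\sigma^{-1}w_iE_i^\top\sum_{k\ne i}w_kE_k$ and $y_l=\pm Luw_iE_{ij}/\sqrt{\Omega_{jj}}$, and $\pi$ is a probability vector determined by the other rows. By (C2) and Lemma A.1, $\mathbb E|\Delta|^3\le C|w_i|^3$.

The derivatives of $\log\sum_l\pi_le^{sy_l}$ are the cumulants of $y$ under weights proportional to $\pi_le^{sy_l}$. By Jensen's inequality, the third absolute moment under these weights is at most
$$\Theta=\Big(\sum_l\pi_l|y_l|^3e^{|y_l|}\Big)\Big(\sum_l\pi_le^{|y_l|}\Big).$$
So the derivative of order $k\le3$ is at most $C\Theta^{k/3}$ in absolute value. Since $u\|w\|_\infty\to0$ and $\pi$ is independent of $y$, (C2) and the Cauchy–Schwarz inequality give $\mathbb E\Theta\le Cu^3|w_i|^3$.

The third derivative of $\varphi(Q(s),F_L(s))$ is therefore bounded by $C(|\Delta|^3+\Theta)$. Given the other rows, its first two derivatives at zero are a linear and a quadratic form in $E_i$. Their expectations are unchanged by the replacement. By Taylor's formula, the $n$ replacements together change $\mathbb E\varphi(Q,F_L)$ by at most $Cu^3\|w\|_3^3=o(1)$.

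**2. Removing the smoothing.** For Gaussian rows, $\xi$ is tight. For each fixed $y$,
$$\mathbb E\sum_le^{2\xi_l}I(\xi_l\le y)=2p\,\Phi(-u+y/u)=O(1).$$
Hence $F_2$ and $F_4$ are tight for Gaussian rows, and by Step 1 they are tight for the original rows. By (A.1), $2F_4-F_2\le\xi\le F_2$, so $F_2-\xi$ is tight in both models. Use (A.1) again, letting first $p\to\infty$ and then $L\to\infty$. This shows that $\mathbb E\varphi(Q,\xi)$ has the same limit in the two models. ∎

### Proof of Theorem 2.1

**Part (i).** Under $H_0$, $w$ and $d$ are $\mathcal F$-measurable. By a subsequence argument and dominated convergence, we may condition on $\mathcal F$ and treat the bounds in (C1) and (C3) as deterministic. By (2.2), $\|w\|_3^3\le Cm^{-1/2}$. So (C4) allows us to apply Lemma A.3, whose notation we keep.

Put $\mathbf A=\mathbf M\operatorname{diag}(d)\mathbf M$. With robust weights, the diagonal entry in row $i$ of $\mathbf M\circ\mathbf M$ exceeds the sum of the other entries by $M_{ii}(2M_{ii}-1)\ge1/K$. The matrix is thus invertible, $\|d\|_\infty\le K\|w\|_\infty^2$, and $A_{ii}=w_i^2$. For either set of weights,
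$$\|d\|_\infty\le\frac Cm,\qquad|x^\top\mathbf Ay|\le\frac Cm\|\mathbf Mx\|\|\mathbf My\|,\qquad\|\mathbf A\|_F^2\le\frac Cm,\qquad\sum_iA_{ii}\Sigma_i=\Omega.\tag{A.2}$$
Since $\mathbf Z^\top w=0$ and $\mathbf{MZ}=0$, the statistics do not involve $\mathbf B$. In Steps 1–3 we take $\Xi=0$.

**1. The maximum.** The estimator $\hat V_j=\mathbf E_{\cdot j}^\top\mathbf A\mathbf E_{\cdot j}$ has mean $\Omega_{jj}$. Apply (T3) with $t=\epsilon/\log p$. By (C4), both $m/\log^2p$ and $(m/\log p)^{1/2}$ are of larger order than $\log p$. A union bound gives
$$\max_j|\hat V_j-\Omega_{jj}|=o_P(1/\log p).\tag{A.3}$$
Since $T=O_P(\log p)$, we obtain $R_{\rm MAX}=T+o_P(1)$.

**2. The numerator of the sum.** We have
$$\sum_j(N_j^2-\hat V_j)=\sigma Q-\operatorname{tr}(\mathbf A\Gamma)+\sum_i(w_i^2-A_{ii})\|E_i\|^2.$$
The second term is $O_P(\sqrt{p/m})$ by Lemma A.1. The third term vanishes with robust weights. With pooled weights it has mean zero and variance $o(p)$, by (C3) and $\sum_i(w_i^2-A_{ii})^2\le C/m$.

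**3. The denominator of the sum.** Write $\mathbf{EE}^\top=\Gamma+\Lambda$ with $\Lambda$ diagonal. Then
$$\hat\Gamma-\mathbf M\Gamma\mathbf M=-\Pi(\mathbf M\Gamma\mathbf M)+(I-\Pi)(\mathbf M\Lambda\mathbf M).$$
The range of $\Pi$ has dimension at most $2m$, because $n\le2m$ in the robust case. Applying Lemma A.1 to an orthonormal basis of this range gives $\mathbb E\|\Pi(\mathbf M\Gamma\mathbf M)\|_F^2\le Cmp$.

The second term is zero with robust weights. With pooled weights, we may replace $\Lambda$ by $\Lambda-\mathbb E\Lambda$. Its expected squared norm is then at most $\sum_iM_{ii}^2\operatorname{Var}\|E_i\|^2=o(m^2p)$.

Hence $\|\hat\Gamma-\mathbf M\Gamma\mathbf M\|_F=o_P(m\sqrt p)$, while $\|\mathbf M\Gamma\mathbf M\|_F=O_P(m\sqrt p)$. By (A.2),
$$\hat\sigma^2/2=\operatorname{tr}(\mathbf A\Gamma\mathbf A\Gamma)+o_P(p).$$
The entries of $\Gamma$ above the diagonal are uncorrelated, so
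$$\mathbb E\operatorname{tr}(\mathbf A\Gamma\mathbf A\Gamma)=\sum_{i\ne k}(A_{ii}A_{kk}+A_{ik}^2)\operatorname{tr}(\Sigma_i\Sigma_k)=\operatorname{tr}\Omega^2+O(p/m).$$

To bound the variance, let $\mathbf E^{(i)}$ and $\Gamma^{(i)}$ be obtained by setting $E_i=0$. Let $\iota_i$ be the $i$th coordinate vector, and put $y=\Gamma\iota_i=\mathbf E^{(i)}E_i$. Setting $E_i=0$ decreases the trace by
$$4\iota_i^\top\mathbf A\Gamma^{(i)}\mathbf Ay+2A_{ii}\,y^\top\mathbf Ay+2(\iota_i^\top\mathbf Ay)^2.$$
By (A.2), the last two terms are bounded by $Cm^{-2}M_{ii}\|\mathbf My\|^2$. Given the other rows, the first term has second moment at most
$$Cm^{-2}\|\mathbf{ME}^{(i)}\|_F^2\,\|\mathbf M\Gamma^{(i)}\mathbf A\iota_i\|^2.$$
Since $\|\mathbf A\iota_i\|^2\le CM_{ii}/m^2$, Lemma A.1 bounds the second moment of the whole expression by $CM_{ii}p^2/m^2$. By the Efron–Stein inequality, the trace has variance at most $Cp^2/m$. Thus $\hat\sigma/\sigma\to1$ in probability, and $R_{\rm SUM}=Q+o_P(1)$.

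**4. The remainder $\Xi$.** Adding $\Xi$ changes $N_j$ by $o(1/\sqrt{\log p})$, uniformly in $j$. By (T3), $\max_j\|\mathbf{ME}_{\cdot j}\|^2=O_P(m)$. So (A.2) shows that $\hat V_j$ changes by $o_P(m^{-1/2})=o_P(1/\log p)$, again uniformly.

The numerator of the sum is $\operatorname{tr}\{\mathbf X^\top(ww^\top-\mathbf A)\mathbf X\}$. It changes by $O_P(\|\Xi\|_F+\|\Xi\|_F^2)=o_P(\sqrt p)$. Finally, $\mathbb E\|\mathbf{ME}\Xi^\top\|_F^2\le Cm\|\Xi\|_F^2$, so $\hat\Gamma$ changes by $o_P(m\sqrt p)$ in Frobenius norm. The conclusions of Steps 1–3 therefore stand, and (2.3) follows.

**Part (ii).** Let $\mathbf Z$ consist of $\mathbf 1$ and the indicators of the first $q-1$ observations. Let $\mathbf X=\mathbf E$ be independent of the errors, with i.i.d. bounded entries of mean zero, variance one and nonzero third moment. We condition on $\mathcal F$.

Here $\hat a_i=0$ for $i<q$. The other $m+1$ coordinates sum to zero, and all but at most one equal $\tau-1$ or $\tau$. Consequently $\sqrt m\sum_iw_i^3\to(2\tau-1)/\sqrt\omega\ne0$.

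Let $u=\sqrt{\ell_p}$, so that $u^3/\sqrt m$ has a finite positive limit. Apply (T4) to both tails. For each $\epsilon>0$,
$$pP(N_j^2>u^2+2\epsilon)\to\chi_0\,\pi^{-1/2}e^{-\epsilon},$$
where $\chi_0>1$ is the hyperbolic cosine of a nonzero constant that does not depend on $\epsilon$.

Put $B_j=m^{-1/2}\sum_{i\ge q}(E_{ij}^2-1)$, so that $\hat V_j\le1+1/m+B_j/\sqrt m$. Since $\sum_iw_i=0$, the variables $N_j$ and $B_j$ are uncorrelated. Expanding the cumulant generating functions of the bounded summands gives $\log\mathbb E\exp(\pm uN_j+B_j)=u^2/2+O(1)$. Therefore
$$P(|N_j|>u,\ B_j>\epsilon\sqrt m/u^2)\le C\exp(-u^2/2-\epsilon\sqrt m/u^2)=o(1/p).$$
When $B_j\le\epsilon\sqrt m/u^2$, we have $u^2\hat V_j\le u^2+2\epsilon$ for large $m$. The columns are independent, so letting $\epsilon\downarrow0$ gives
$$\limsup P(R_{\rm MAX}\le\ell_p)\le\exp(-\chi_0\pi^{-1/2})<G(0).\qquad∎$$

The next two lemmas describe the rank scores when the nuisance covariates are Gaussian.

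**Lemma A.4 (Solvability).** *System (2.5) has a solution with $r,\lambda>0$. If $e\sim f$ as in (G) and $\kappa\to0$, solutions can be chosen with $r+|c|=O(\sqrt\kappa)$ and $\lambda\sim\kappa/f(0)$.*

*Proof.* Let $y$ have a continuous, strictly increasing distribution function $F$. Put $x_1=c-(1-\tau)\lambda$, $x_2=c+\tau\lambda$ and
$$a=[(y-c)/\lambda]_\tau=\tau-\lambda^{-1}\int_{x_1}^{x_2}I(y\le x)\,dx.$$
The equations $\mathbb Ea=0$ and $P(\tau-1<a<\tau)=\kappa$ say that $x_1=F^{-1}(z)$ and $x_2=F^{-1}(z+\kappa)$, where $z$ is a zero of
$$z\mapsto\int_{F^{-1}(z)}^{F^{-1}(z+\kappa)}\{F(x)-\tau\}\,dx,\qquad\max(0,\tau-\kappa)<z<\min(\tau,1-\kappa).$$
This function is continuous and strictly increasing. It is negative near the left end and positive near the right end. So $(c,\lambda)$ exists, is unique, and depends continuously on $F$ under pointwise convergence.

Take $y=(1-s)e+sg$ for $s\in[0,1]$. The continuous function $\lambda^2\mathbb Ea^2-\kappa s^2$ is positive at $s=0$. At $s=1$, Stein's identity gives $\lambda\mathbb Ea^2<\mathbb E\{a(g-c)\}=\kappa/\lambda$, so the function is negative. At a zero $s\in(0,1)$, the triple $(s,c,\lambda)/(1-s)$ solves (2.5).

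For the second claim, take $y=e+rg$ with $0\le r\le2\sqrt\kappa/f(0)$. Its $\tau$-quantile is $O(r)$ and lies in $[x_1,x_2]$, and its density tends to $f$ locally uniformly. Hence $\lambda\sim\kappa/f(0)$ and $c=O(\sqrt\kappa)$, uniformly in $r$. The function $\lambda^2\mathbb Ea^2-\kappa r^2$ is then positive at $r=0$ and negative at the other endpoint. ∎

**Lemma A.5 (Distribution of the rank scores).** *Let $\mathbf Z=(\mathbf 1,\tilde{\mathbf Z})$ with $\tilde{\mathbf Z}$ standard Gaussian. Let $\hat a$ and $w$ be computed from i.i.d. responses $e_i$ that have density $f_n$ and are independent of $\mathbf Z$.*

*(i) Let $q/n\to\kappa\in[0,1)$ and $\int|f_n-f_*|\to0$, where $f_*$ is a positive density. Take $e\sim f_*$. Define $a^*$ by (2.5) if $\kappa>0$. If $\kappa=0$, put $a^*=\tau-I(e\le c)$, where $c$ is the $\tau$-quantile of $e$. For every bounded measurable $\varphi$,*
$$n^{-1/2}\sum_iw_i\varphi(e_i)\xrightarrow{P}\frac{\mathbb E\{a^*\varphi(e)\}}{\{\mathbb E(a^*)^2\}^{1/2}}.$$

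*(ii) Let $f_n=f$ as in (G), $q=o(n)$ and $q/n^{2/3}\to\infty$. For every Lipschitz function $\chi$ on $[\tau-1,\tau]$ that vanishes at both endpoints, $q^{-1}\sum_i\chi(\hat a_i)\xrightarrow{P}\int\chi$.*

*Proof.* In case (i), put $k=1$. In case (ii), put $k=(q-1)/n$, and take $a^*$ from the second part of Lemma A.4 with $\kappa=k$. In both cases $n^{-1/2}=o(k^{3/2})$.

Let $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^{q-1}$ be independent standard Gaussian vectors, independent of $\mathbf e=(e_i)$. Let $\mathbf a^*$ have entries $a^*(e_i,g_i)$. Define
$$S_0=\{a\in[\tau-1,\tau]^n:\mathbf 1^\top a=0\},\qquad J(a)=\frac1n\sum_i\{e_ia_i-\rho_\tau(e_i)\},\qquad D(a)=\mathbf g^\top a-\|\mathbf h\|\|a\|.$$
On the cube, $J\le0$, and $D$ is concave.

Condition on $\mathbf e$ and apply (T6) with $\Psi=J$ and $S'$ a centered ball. As the radius tends to infinity, $P_1$ decreases to the maximum of $J$ over $S$ subject to $\tilde{\mathbf Z}^\top a=0$. Likewise, $P_2$ decreases to the maximum subject to $D(a)\ge0$. For compact $S\subset S_0$ determined by $\mathbf e$, this gives
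$$P\{J(\hat a)<x\}\le2P\{\text{no }a\in S_0\text{ has }D(a)\ge0,\ J(a)>x\},\tag{A.4}$$
$$P\{\hat a\in S,\ J(\hat a)>x\}\le2P\{\text{some }a\in S\text{ has }D(a)\ge0,\ J(a)\ge x\}.\tag{A.5}$$
For $q=1$, (A.4) is trivial and (A.5) is not used.

**1. The candidate $\mathbf a^*$.** Let $J^*=\mathbb E\{ea^*-\rho_\tau(e)\}$. The integrand is bounded in absolute value by $r|g|+|c|+\lambda$, where we take $r=\lambda=0$ if $\kappa=0$. For $\kappa>0$, Stein's identity and (2.5) give
$$\mathbb E(ga^*)=r\kappa/\lambda=\{\kappa\mathbb E(a^*)^2\}^{1/2}.$$
For $\kappa=0$, both outer terms vanish. It follows that
$$J(\mathbf a^*)=J^*+o_P(k^2),\qquad|\mathbf 1^\top\mathbf a^*|+|D(\mathbf a^*)|=o_P(nk^{3/2}),\qquad r\|\mathbf h\|-\lambda\|\mathbf a^*\|=o_P(\sqrt n\,k^2).\tag{A.6}$$
In case (i), this is the law of large numbers. In case (ii), Chebyshev's inequality bounds the three errors by $O_P(\sqrt{k/n})$, $O_P(\sqrt n)$ and $O_P(\sqrt k)$.

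**2. A lower bound for $J(\hat a)$.** There are vectors $\mathbf a^\pm$ in the cube such that, with probability tending to one,
$$\pm\mathbf 1^\top\mathbf a^\pm\ge n\sqrt k/C,\qquad D(\mathbf a^\pm)\ge n\sqrt k/C,\qquad J(\mathbf a^\pm)\ge-Ck.\tag{A.7}$$

In case (i), choose an odd function $a_0$ with $|a_0|\le\min(\tau,1-\tau)/2$ and $\mathbb E\{ga_0(g)\}>\{\kappa\mathbb Ea_0(g)^2\}^{1/2}$. Because $\kappa<1$, a small multiple of a truncation of the identity will do. Put $a_i^\pm=a_0(g_i)\pm\delta$ if $|e_i|\le L$, and $a_i^\pm=\tau-I(e_i\le0)$ otherwise. Then (A.7) holds if $\delta$ is chosen small and then $L$ large.

In case (ii), put $a_i^\pm=\tau-I\{e_i+2\sqrt k\,g_i/f(0)\le\mp\sqrt k\}$. Since $f$ is bounded and continuous,
$$\mathbb Ea_i^\pm\sim\pm f(0)\sqrt k,\qquad\mathbb E(g_ia_i^\pm)\sim2\sqrt k,\qquad\mathbb E\{\rho_\tau(e_i)-e_ia_i^\pm\}=O(k).$$
Also $\|\mathbf h\|\|\mathbf a^\pm\|\le\{1+o_P(1)\}n\sqrt k$. Chebyshev's inequality gives (A.7).

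Fix $\epsilon\in(0,1)$. By (A.6) and (A.7), with probability tending to one there is a convex combination $\bar{\mathbf a}$ of $\mathbf a^\pm$ such that $a=(1-\epsilon k)\mathbf a^*+\epsilon k\bar{\mathbf a}$ lies in $S_0$. Concavity gives $D(a)\ge0$ with probability tending to one, and $J(a)\ge J(\mathbf a^*)-C\epsilon k^2$. By (A.4),
$$J(\hat a)\ge J^*-o_P(k^2).\tag{A.8}$$

If $\kappa=0$ in case (i), then (A.6) and (A.8) give
$$\sum_i|e_i-c|\,|a_i^*-\hat a_i|=(\mathbf e-c\mathbf 1)^\top(\mathbf a^*-\hat a)=o_P(n).$$
As $e$ has no atom at $c$, we get $\|\hat a-\mathbf a^*\|^2=o_P(n)$, and the claim follows. We exclude this case from now on.

**3. Localization.** The vector $\mathbf a^*$ is the projection of $(\mathbf e+r\mathbf g-c\mathbf 1)/\lambda$ onto the cube. Thus $(\mathbf e+r\mathbf g-c\mathbf 1-\lambda\mathbf a^*)^\top(a-\mathbf a^*)\le0$ for all $a\in S_0$. If also $D(a)\ge0$, then
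$$\mathbf e^\top(a-\mathbf a^*)\le\lambda\mathbf a^{*\top}(a-\mathbf a^*)-r\|\mathbf h\|(\|a\|-\|\mathbf a^*\|)+rD(\mathbf a^*)-c\mathbf 1^\top\mathbf a^*.$$
Put $\delta(a)=\|a\|\|\mathbf a^*\|-a^\top\mathbf a^*$. Since $r+|c|=O(\sqrt k)$, (A.6) yields, uniformly over such $a$,
$$n\{J(a)-J^*\}\le-\lambda\delta(a)+o_P(nk^2).$$
Recall that $\lambda\asymp k$. Suppose that $\inf_{a\in S}\delta(a)\ge nk/C$ with probability tending to one. Then (A.5) and (A.8) show that $P(\hat a\in S)\to0$.

Call a coordinate interior if it lies in $(\tau-1,\tau)$. Fix $\epsilon>0$. Let $S$ consist of those $a\in S_0$ that have at most $q$ interior coordinates and for which the average in the statement, computed from $a$, differs from the claimed limit by at least $\epsilon$. This set is compact and determined by $\mathbf e$. It remains to bound $\delta$ from below on $S$.

In case (i), $\|a\|\asymp\sqrt n$ on $S$, and the average computed from $\mathbf a^*$ converges to the claimed limit. Since $\varphi$ is bounded, $a/\|a\|$ stays a fixed distance away from $\mathbf a^*/\|\mathbf a^*\|$. So $\delta(a)\ge n/C$.

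In case (ii), $\mathbf a^*$ has $q\{1+o_P(1)\}$ interior coordinates. The density of $e+rg$ is uniformly $f(0)+o(1)$ on $[c-\lambda,c+\lambda]$, so $q^{-1}\sum_i\chi(a_i^*)\to\int\chi$ in probability. Only coordinates that are interior for $a$ or for $\mathbf a^*$ contribute to $\sum_i\{\chi(a_i)-\chi(a_i^*)\}$. By the Cauchy–Schwarz inequality, $\|a-\mathbf a^*\|^2\ge q/C$ on $S$.

Both endpoints of $[\tau-1,\tau]$ satisfy $x^2=\omega+(2\tau-1)x$. Hence $\|a\|^2$ and $\|\mathbf a^*\|^2$ both equal $n\omega+O_P(q)$, and
$$2\delta(a)=\|a-\mathbf a^*\|^2-(\|a\|-\|\mathbf a^*\|)^2\ge q/C-O_P(q^2/n).$$
Since $q=o(n)$, this is the required bound. ∎

### Proof of Theorem 2.2

**1. Reduction common to both parts.** Almost surely at most $q$ residuals vanish, because the errors have a conditional density. By complementary slackness, $\eta=\hat\psi+\hat a$ vanishes where the residual is nonzero. Elsewhere $\eta_i=1-\tau+\hat a_i\in[0,1]$.

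Put $s=\sum_i\eta_i=\sum_i\hat\psi_i\in[0,q]$. We have $\hat\psi_i^2=\omega+(1-2\tau)\hat\psi_i$ and $\mathbf H\hat\psi=\mathbf H\eta$. Therefore
$$\nu_n:=\frac{\|\mathbf M\hat\psi\|^2}{m\omega}=1+\frac{q\omega+(1-2\tau)s-\|\mathbf H\eta\|^2}{m\omega}=1+O(q/n).\tag{A.9}$$

Let $\tilde w=\mathbf M\hat\psi/\|\mathbf M\hat\psi\|$. Since $\|\mathbf H\eta\|^2\le q=o(n)$,
$$\big\|\tilde w-\hat\psi/\|\hat\psi\|\big\|\to0,\qquad\|\tilde w\|_3\le C\{n^{-1/6}+(q/n)^{1/2}\}.$$
So Lemma A.3 applies to $\tilde w$ conditionally on $\mathcal F$, through its Gaussian case in part (i) and its general case in part (ii). Let $Q$ and $T$ be the resulting statistics, with $\sigma^2=2\operatorname{tr}\Sigma^2$. By (A.3) with $\mathbf A=\mathbf M/m$,
$$T_{\rm MAX}=\nu_n\{T+o_P(1)\}.\tag{A.10}$$

Put $\mu_i=\mathbf B^\top Z_i$ and $v=\sum_i\hat\psi_i\mu_i=\sum_i\eta_i\mu_i$. The numerator of $T_{\rm SUM}$ is
$$\hat\psi^\top\Gamma\hat\psi+2\sum_k\hat\psi_kE_k^\top(v-\hat\psi_k\mu_k)+\|v\|^2-\sum_i\hat\psi_i^2\|\mu_i\|^2.\tag{A.11}$$
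By Lemma A.1, the first term is $n\omega\sigma\{Q+o_P(1)\}$. Since $\mathbb E\|\mu_i\|^2=b$, a conditional variance calculation shows that the second is $O_P(\sqrt n\|v\|+\sqrt{nb})$. Also $\sigma_x^2=\sigma^2+O(b)$ and $\sigma_x^2\asymp p$.

**2. Part (ii).** Here $b\le Kq$ and $\|v\|^2\le q\|\mathbf{ZB}\|^2=O_P(nq)$. The last three terms of (A.11) are thus $O_P(nq)=o_P(n\sqrt p)$. By (A.9), $(\nu_n-1)\log p\to0$. Hence $T_{\rm SUM}=Q+o_P(1)$ and $T_{\rm MAX}=T+o_P(1)$, which proves (2.1).

**3. Part (i): the sum.** We may assume $\operatorname{Cov}(\tilde Z_i)=\mathbf I$. Then $\mu_i=\tilde{\mathbf B}^\top\tilde Z_i$ with $\|\tilde{\mathbf B}\|_F^2=b$. By (T5), $\mathbf Z^\top\mathbf Z/n\to\mathbf I$ in operator norm, in probability. By (T5) and a union bound over the possible supports of $\eta$,
$$\|\mathbf Z^\top\eta\|^2=O_P\{q^2(1+\log(n/q))\}=o_P(nq),\qquad\text{so}\qquad\|\mathbf H\eta\|^2=o_P(q).\tag{A.12}$$

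If $q=1$, then $v=0$. If $q\ge2$, the fit is almost surely unique. Indeed, if $\hat a$ had fewer than $q$ interior coordinates, the span of some $q-1$ rows of $\mathbf Z$ would contain a combination of the other rows with coefficients in $\{\tau-1,\tau\}$. This has probability zero. Every minimizer therefore interpolates the same $q$ observations.

Rotating the $\tilde Z_i$ consequently leaves $\hat\psi$ unchanged, so $\tilde{\mathbf Z}^\top\hat\psi=\tilde{\mathbf Z}^\top\eta$ is spherically symmetric. Given its norm, $\|v\|^2$ has mean $b\|\tilde{\mathbf Z}^\top\eta\|^2/(q-1)$. By (A.12), $\|v\|^2=b\cdot o_P(n)$.

Since $\operatorname{Var}\|\mu_i\|^2\le Cb$, we also have $\sum_i\hat\psi_i^2\|\mu_i\|^2=b\|\hat\psi\|^2+O_P(n\sqrt b)$. Substituting in (A.11) gives
$$T_{\rm SUM}=(\sigma Q-b)/\sigma_x+o_P(1+b/\sigma_x).\tag{A.13}$$
If $b/\sigma_x\to c_1<\infty$, this is $Q-c_1+o_P(1)$. If $b/\sigma_x\to\infty$, it tends to $-\infty$ in probability.

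**4. Part (i): the maximum.** If $q\log p/n\to0$, then $T_{\rm MAX}=T+o_P(1)$ as before. Suppose that $q\log p/n$ is bounded away from zero. Then $q/n^{2/3}\to\infty$, and Lemma A.5(ii) applies.

Every interior coordinate of $\hat a$ has a zero residual. For a function $\chi$ as in that lemma, we therefore have
$$s\ge\sum_i\chi(\hat a_i)\ \text{ if }\ 0\le\chi(x)\le1-\tau+x,\qquad q-s\ge\sum_i\chi(\hat a_i)\ \text{ if }\ 0\le\chi(x)\le\tau-x.$$
In each case $\int\chi$ can be taken arbitrarily close to $1/2$. Thus $s/q\to1/2$ in probability. By (A.9), (A.10) and (A.12),
$$T_{\rm MAX}=T+\Big\{\frac{1-2\tau^2}\omega+o_P(1)\Big\}\frac{q\log p}n+o_P(1).\tag{A.14}$$

Equations (A.13) and (A.14) prove (2.4), and hence the sufficiency of the two conditions. If either condition fails, pass to a subsequence along which the corresponding ratio has a limit in $(0,\infty]$. For $\tau\ne1/\sqrt2$, the corresponding marginal law then shifts or escapes to infinity. So (2.1) fails. ∎

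### Proof of Theorem 2.3

Put $t^2=\beta_\tau^\top\Sigma\beta_\tau$ and $\bar t=\min(t,1)$. It suffices to treat subsequences along which $q/n\to\kappa<1$, $t$ converges in $[0,\infty]$, and either $t\le1$ throughout or $t>1$ throughout.

Let $\mathbf v=\mathbf E\beta_\tau/t$ and $\gamma=\Sigma\beta_\tau/t$, so that $\|\gamma\|^2\le K$. If $t=0$, take $\gamma=0$ and let $\mathbf v$ be an independent standard Gaussian vector. Then $\mathbf E=\mathbf v\gamma^\top+\mathbf E'$. The rows of $\mathbf E'$ are i.i.d. $N(0,\Sigma')$ with $\Sigma'=\Sigma-\gamma\gamma^\top$, and they are independent of $\mathcal G=\sigma(\mathcal F,\mathbf v)$. The vector $w$ is $\mathcal G$-measurable, and
$$N:=\mathbf X^\top w=\zeta\gamma+N',\qquad\zeta=w^\top\mathbf v,\qquad N'=\mathbf E'^\top w.$$

**1. The size of $\zeta$.** The rank scores are those of the responses $e_i=(\varepsilon_i+tv_i)/\max(1,t)$. Their density $f_n$ is $\mathbb Ef(\cdot-tv_1)$ if $t\le1$, and $\mathbb E\Phi'(\cdot-\varepsilon_1/t)$ if $t>1$. By continuity of translations in $L^1$, there is a positive density $f_*$ with
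$$\int|f_n-f_*|+\int|f_n'-f_*'|\to0.$$
If $t\to0$, then $f_*=f$.

Stein's identity gives $\mathbb E(v_i\mid e_i)=-\bar tf_n'(e_i)/f_n(e_i)$. Given $(\mathbf Z,\mathbf e)$, the $v_i$ are independent and $w$ is fixed. Since $\|w\|_\infty^2\le C/n$,
$$\zeta=-\bar t\sum_iw_i\frac{f_n'(e_i)}{f_n(e_i)}+O_P(1).$$
Let $\varphi$ be a bounded truncation of $-f_*'/f_*$. Then
$$\mathbb E\Big|n^{-1/2}\sum_iw_i\Big(\frac{f_n'}{f_n}+\varphi\Big)(e_i)\Big|\le C\int|f_n'+\varphi f_n|\to C\int|f_*'+\varphi f_*|,$$
and the limit can be made arbitrarily small. Lemma A.5(i) now gives
$$\zeta=\sqrt n\,\bar t\,\{\theta+o_P(1)\}+O_P(1),\qquad\theta=-\frac{\mathbb E\{a^*f_*'(e)/f_*(e)\}}{\{\mathbb E(a^*)^2\}^{1/2}}.\tag{A.15}$$
For $\kappa>0$, integration by parts and (2.5) give $\theta=(\kappa/\lambda)/(r\sqrt\kappa/\lambda)=\sqrt\kappa/r$. For $\kappa=0$, direct integration gives $\theta=f_*(c)/\sqrt\omega$. In both cases $\theta>0$.

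**2. The sum.** With pooled weights, $\hat V_j$ and $\hat\sigma$ do not involve $Y$. We have $\sum_j\hat V_j=\operatorname{tr}\Sigma+O_P(\sqrt{p/m})$. Step 3 of the proof of Theorem 2.1 used (C4) only through $m\to\infty$, so $\hat\sigma/\sigma\to1$ in probability, where $\sigma^2=2\operatorname{tr}\Sigma^2$.

Put
$$Q'=\frac{\|N'\|^2-\operatorname{tr}\Sigma'}{\sqrt{2\operatorname{tr}\Sigma'^2}},\qquad\Delta_n=\frac{n\bar t^2\theta^2\|\gamma\|^2}\sigma.$$
The traces of $\Sigma'$ and $\Sigma'^2$ differ from those of $\Sigma$ and $\Sigma^2$ by $O(1)$. Also $\gamma^\top N'=O_P(\|\gamma\|)$. Expanding $\|N\|^2$ and using (A.15) yields
$$R_{\rm SUM}=Q'+\Delta_n+o_P(1+\Delta_n).$$
Pass to a further subsequence with $\Delta_n\to\Delta\in[0,\infty]$. If $\Delta=\infty$, then $P(R_{\rm SUM}\le x)\to0$, and both assertions hold. Assume from now on that $\Delta<\infty$.

**3. Factorization.** Let $\mathcal H$ be generated by $\mathcal G$ and $(\mathbf M-ww^\top)\mathbf E'$. Since $(\mathbf M-ww^\top)w=0$, the vector $N'$ is $N(0,\Sigma')$ and independent of $\mathcal H$. Moreover,
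$$m\hat V_j=N_j^2+\|(\mathbf M-ww^\top)\mathbf E_{\cdot j}\|^2,$$
and the last term is $\mathcal H$-measurable. Given $\mathcal H$, the ratio $N_j^2/\hat V_j$ is therefore increasing in $|\zeta\gamma_j+N_j'|$. So $\{R_{\rm MAX}\le y\}$ is the event that $N'$ lies in an $\mathcal H$-measurable rectangle.

Apply Lemma A.2 conditionally on $\mathcal H$ and take expectations. Uniformly in $y\le\infty$,
$$P(R_{\rm SUM}\le x,\ R_{\rm MAX}\le y)=\Phi(x-\Delta)P(R_{\rm MAX}\le y)+o(1).$$
The case $y=\infty$ gives $P(R_{\rm SUM}\le x)\to\Phi(x-\Delta)$, and the first assertion follows. If $t\to0$, then $\theta=\theta_\kappa$ and $\bar t\gamma=\Sigma\beta_\tau$, which gives the second. ∎
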